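# Combined Complexity of Weighted First-Order Model Counting with Counting Quantifiers: A Cap Set Bound and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting for two-variable logic with counting quantifiers takes time polynomial in the domain size. Tóth and Kuželka asked how far the dependence of the degree on the counting quantifiers can be lowered. We study this question for algorithms that receive the sentence as input, so that no cost is hidden in sentence-dependent constants.

Consider a universal two-variable sentence with $p$ valid cells, conjoined with $m$ constraints $\forall x\exists^{=k}y\,R_i(x,y)$. First, we give an algorithm of degree at most $p(J_k^m+1)+O(1)$, where $J_k<k+1$ is the constant from the cap set problem ($J_1=1.889\ldots$, $J_2=2.755\ldots$). Second, we prove matching lower bounds, assuming that #3SAT on formulas of size $N$ cannot be solved in time $2^{N^{1-\varepsilon}}$ for any $\varepsilon>0$. For fixed $k$, the degree cannot be $O(pJ^m)$ with $J<J_k$. For fixed $m$, it cannot be $O(pk^{m-\varepsilon})$. The lower bounds use no weights, evidence, cardinality constraints or axioms, and for $k=1$ they hold with a single cell. They do not concern the data complexity of any one fixed sentence.

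## 1 Introduction

Weighted first-order model counting (WFOMC) is a standard target language for lifted inference. For a fixed two-variable sentence, it takes time polynomial in the domain size (Van den Broeck, 2011; Van den Broeck et al., 2014), with a degree governed by the number of cells of the sentence (Beame et al., 2015). Kuželka (2021) extended this tractability to $\mathbf C^2$, the two-variable fragment with counting quantifiers.

Tóth and Kuželka (2024) examined the price of that extension. They showed that a quantifier $\exists^{=k}$ multiplied the degree by a factor exponential in $k$, made the factor quadratic, and asked whether it could be reduced further. Sun et al. (2026) made it linear by recording the partial witness counts of each element. With $p$ cells and $m$ quantifiers $\exists^{=k}$, an element then has $p(k+1)^m$ possible states. This leaves two directions for improvement: a sublinear dependence on $k$, and a smaller base in the exponential dependence on $m$.

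We settle both, conditionally, for sentences in the usual normal form and for algorithms whose entire running time is accounted for. The base can be lowered from $k+1$ to

$$J_k=\min_{0<t\le1}t^{-k/3}(1+t+\dots+t^k),$$

the constant in the cap set bound of Ellenberg and Gijswijt (2017). Unless #3SAT on formulas of size $N$ can be solved in time $2^{N^{1-\varepsilon}}$ for some $\varepsilon>0$, the base cannot be lowered further. Under the same assumption, for fixed $m$, the factor $k^m$ cannot be replaced by a smaller power of $k$.

The constant has the same origin in both bounds. If three vectors of witness counts sum to at most $(k,\dots,k)$, then one of them has coordinate sum at most $km/3$. Our algorithm pays only for such vectors. Our reductions use nearly as many triples of vectors to make one cell do the work of many.

Section 2 fixes the notation and the hardness assumptions. Section 3 derives the upper bound. Section 4 proves the lower bound for $k=1$, and Section 5 extends it to all counting parameters. Section 6 discusses related work and Section 7 concludes.

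## 2 Background

We write $[n]=\{1,\dots,n\}$. For a vector $\alpha$ of nonnegative integers, $|\alpha|$ is its coordinate sum and $\mathbf X^\alpha=\prod_iX_i^{\alpha_i}$. Vectors are compared coordinatewise. The coefficient of $\mathbf X^\alpha$ in $f$ is $[\mathbf X^\alpha]f$.

### 2.1 Sentences and Cells

A *normal sentence* with positive parameters $\mathbf k=(k_1,\dots,k_m)$, $m\ge1$, has the form

$$\Gamma=\forall x\forall y\,\psi(x,y)\wedge\bigwedge_{i=1}^m\forall x\exists^{=k_i}y\,R_i(x,y).\tag{1}$$

Here $\psi$ is quantifier-free and has no constants or equality. The vocabulary consists of $b$ unary and binary predicates, including the $R_i$.

A *cell* is a truth assignment to all atoms $P(x)$ and $R(x,x)$. It is *valid* if it satisfies $\psi(x,x)$, and $p$ denotes the number of valid cells.

Every predicate has one rational weight for its true ground atoms and one for its false ground atoms. The weight of a model is the product of these weights, and $\mathrm{WFOMC}(\Gamma,n)$ is the total weight of the models on $[n]$. With all weights equal to 1, it is the *model count*.

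We measure an instance by

$$s=n+|\Gamma|+2^b+K+(\text{bit length of the weights}),\qquad K=\prod_i(k_i+1).$$

The term $2^b$ ensures that all cells and their pairwise interactions can be listed in time $s^{O(1)}$. Thus our lower bounds cannot come from propositional counting hidden inside $\psi$.

Define

$$M(\mathbf k)=\#\{\alpha:\mathbf 0\le\alpha\le\mathbf k,\ 3|\alpha|\le|\mathbf k|\}.$$

Suppose that all $k_i\le k$. For $0<t\le1$, each counted vector satisfies $t^{|\alpha|-km/3}\ge1$. Summing over $\{0,\dots,k\}^m$ gives

$$M(\mathbf k)\le J_k^m.\tag{2}$$

### 2.2 WFOMC as Coefficient Extraction

Let $\mathbf X$ and $\mathbf Y$ be $m$-tuples of indeterminates. A *table* on a finite set of *classes* consists of *potentials* $U_c(\mathbf X)$ and *interactions* $r_{cd}(\mathbf X,\mathbf Y)=r_{dc}(\mathbf Y,\mathbf X)$, all of them polynomials.

Given class sizes $\mathbf n=(n_c)$ with $|\mathbf n|=n$, assign a class $c(v)$ to each $v\in[n]$ in accordance with $\mathbf n$. Give each element its own tuple $\mathbf X_v$, and put

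$$Z(\mathbf n)=\Big[\prod_v\mathbf X_v^{\mathbf k}\Big]\ \prod_vU_{c(v)}(\mathbf X_v)\prod_{u<v}r_{c(u)c(v)}(\mathbf X_u,\mathbf X_v).\tag{3}$$

A normal sentence defines a table whose classes are its valid cells. The potential $U_c$ is the product of those $X_i$ for which $R_i(x,x)$ holds in $c$. To obtain $r_{cd}$, take distinct elements $u,v$ in cells $c,d$, and sum over the assignments to the atoms joining them that satisfy $\psi(u,v)\wedge\psi(v,u)$. Each assignment contributes its weight, times $X_i$ for each true $R_i(u,v)$ and $Y_i$ for each true $R_i(v,u)$.

If $w_c$ is the weight of cell $c$, then

$$\mathrm{WFOMC}(\Gamma,n)=\sum_{|\mathbf n|=n}\binom n{\mathbf n}\Big(\prod_cw_c^{n_c}\Big)Z(\mathbf n).\tag{4}$$

These interactions are *multi-affine*: they have degree at most one in each indeterminate.

### 2.3 Hardness Assumptions

The Exponential Time Hypothesis would be the customary assumption. However, subexponential algorithms for 3SAT and #3SAT were announced in 2026. Kundu et al. (2026) quote the bound $2^{O(\nu(\log\log\nu)^2/\sqrt{\log\nu})}$ for $\nu$ variables, due to OpenAI. We use weaker hypotheses that this bound leaves intact, borrowing their names from the MIT Hardness Group et al. (2026).

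For a 3-CNF formula $F$, let $|F|$ be its number of variables plus its number of clauses, and let $\#F$ be its number of satisfying assignments.

**Definition 1 (SH and #SH).** *SH* states that for no $\varepsilon>0$ can satisfiability of $F$ be decided deterministically in time $O(2^{|F|^{1-\varepsilon}})$. *#SH* states the same for computing $\#F$.

SH implies #SH. The reductions below are unconditional.

## 3 An Upper Bound from Light Vectors

### 3.1 A Worked Example

The sentence describing $k$-regular graphs has one valid cell and interaction $r=1+XY$. Writing $z_j=\sum_vX_v^j$, we have

$$\prod_{u<v}(1+X_uX_v)=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}{2j}z_j^2\Big)\prod_v(1+X_v^2)^{-1/2}.$$

Apart from its signs, the first factor is the moment generating function of a Gaussian vector $(g_j)$. The count therefore has the form of a moment $\mathbb E[H^n]$, where

$$H=[X^k]\,(1+X^2)^{-1/2}\exp(g_1X+\dots+g_kX^k).$$

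The polynomial $H$ is at most quadratic in the variables $g_j$ with $j>k/3$. Moments of a quadratic polynomial in Gaussian variables can be computed by linear algebra, so only the remaining $\lfloor k/3\rfloor$ variables need exhaustive summation. The general proof also takes care of the signs.

### 3.2 Deriving the Bound

We allow each class $c$ its own target $\mathbf k_c\le\mathbf k$ in (3).

**Lemma 1.** For a rational multi-affine table with $p$ classes, $Z(\mathbf n)$ can be computed with

$$(n|\mathbf k|+1)^{\sum_cM(\mathbf k_c)}\,(npK)^{O(1)}$$

arithmetic operations.

*Proof.* Discard all monomials in which an exponent exceeds its target. All power series below then become finite sums.

*Step 1: taking logarithms.* Replace every $r_{cd}$ by $r_{cd}+\delta$. Then $Z(\mathbf n)$ is a polynomial in $\delta$ of degree at most $\binom n2$, and at most $p^2$ values of $\delta$ make the constant term of an interaction vanish. By interpolation, we may assume that all constant terms are nonzero. After factoring them out, we may assume that they equal 1.

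Write

$$\log r_{cd}=\phi_{cd}(\mathbf X)+\phi_{dc}(\mathbf Y)+\sum_{\alpha,\beta\ne\mathbf0}\Sigma_{c\alpha,d\beta}\,\mathbf X^\alpha\mathbf Y^\beta.$$

The matrix $\Sigma$ is symmetric and is indexed by the pairs $(c,\alpha)$ with $\mathbf0\ne\alpha\le\mathbf k_c$. Put $z_{c\alpha}=\sum_{v:\,c(v)=c}\mathbf X_v^\alpha$. The product in (3) equals

$$\exp\big(\tfrac12\mathbf z^{\mathsf T}\Sigma\mathbf z\big)\prod_vV_{c(v)}(\mathbf X_v),\qquad V_c=U_c\exp\Big(\sum_dn_d\phi_{cd}-\tfrac12\log r_{cc}(\mathbf X,\mathbf X)\Big).$$

*Step 2: a Gaussian expectation.* Keep the $V_c$ fixed and replace $\Sigma$ by $\Sigma+\rho I$. The required coefficient is a polynomial in $\rho$ of degree at most $n|\mathbf k|$. The new matrix is positive definite whenever $\rho$ exceeds every absolute row sum of $\Sigma$. By another interpolation, we may assume that $\Sigma$ is positive definite.

Let $\mathbf g$ be a centered Gaussian vector with covariance $\Sigma$. Since $\exp(\frac12\mathbf z^{\mathsf T}\Sigma\mathbf z)=\mathbb E\exp(\mathbf g^{\mathsf T}\mathbf z)$, we obtain

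$$Z(\mathbf n)=\mathbb E\prod_cH_c^{n_c},\qquad H_c=[\mathbf X^{\mathbf k_c}]\,V_c\exp\Big(\sum_\alpha g_{c\alpha}\mathbf X^\alpha\Big).$$

Each $H_c$ has total degree at most $|\mathbf k|$ in $\mathbf g$.

Call $(c,\alpha)$ *light* if $3|\alpha|\le|\mathbf k_c|$, and *heavy* otherwise. There are $\Lambda=\sum_c(M(\mathbf k_c)-1)$ light indices. Split $\sum_\alpha g_{c\alpha}\mathbf X^\alpha$ into its light part $G_c$ and its heavy part $G'_c$. Three heavy exponents have total degree greater than $|\mathbf k_c|$. Hence

$$H_c=[\mathbf X^{\mathbf k_c}]\,V_c\exp(G_c)\big(1+G'_c+\tfrac12(G'_c)^2\big).\tag{5}$$

*Step 3: the light variables.* Order the light indices first and factor $\Sigma=LDL^{\mathsf T}$ over $\mathbb Q$, with $L$ unit lower triangular and $D$ diagonal. Then $\mathbf g=L\xi$, where the coordinates of $\xi$ are independent centered Gaussians with rational variances. The light variables depend only on $\xi_1,\dots,\xi_\Lambda$. Denote the remaining coordinates by $\xi'$.

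The expectation of $\prod_cH_c^{n_c}$ over $\xi'$ is a polynomial of degree at most $n|\mathbf k|$ in each of $\xi_1,\dots,\xi_\Lambda$. Its expectation is therefore a weighted sum of its values on the grid $\{0,\dots,n|\mathbf k|\}^\Lambda$. Each weight is a product of expectations of univariate Lagrange basis polynomials, so it is rational and computable in polynomial time. At each grid point, (5) gives every $H_c$ as an explicit quadratic polynomial in $\xi'$.

*Step 4: the heavy variables.* Taking finite differences of a homogeneous polynomial of degree $n$ gives

$$\prod_cH_c^{n_c}=\frac1{n!}\sum_{\mathbf0\le\mathbf j\le\mathbf n}(-1)^{n-|\mathbf j|}\prod_c\binom{n_c}{j_c}\ \Big(\sum_cj_cH_c\Big)^n.$$

This sum has at most $(n+1)^p$ terms. It remains to compute $\mathbb E[q^n]$ for a single quadratic $q=q_0+\mathbf v^{\mathsf T}\xi'+\xi'^{\mathsf T}B\xi'$ with $B$ symmetric. If $D'$ is the covariance of $\xi'$, completing the square gives, for small $t$,

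$$\log\mathbb E\,e^{tq}=tq_0+\sum_{j\ge1}\frac{(2t)^j}{2j}\operatorname{tr}\big((BD')^j\big)+\frac{t^2}2\sum_{j\ge0}(2t)^j\,\mathbf v^{\mathsf T}D'(BD')^j\mathbf v.$$

Exponentiating modulo $t^{n+1}$ yields $\mathbb E[q^n]$ with polynomially many operations.

Steps 3 and 4 together produce at most $(n|\mathbf k|+1)^{\Lambda+p}$ terms, as required. ∎

**Theorem 1.** WFOMC of a normal sentence with $p$ valid cells can be computed in time

$$(n|\mathbf k|+1)^{p(M(\mathbf k)+1)}\,s^{O(1)},$$

where the implied constant is absolute. With $k=\max_ik_i$, the exponent is at most $p(J_k^m+1)$.

If the counting conjuncts instead have the form $\forall x\,(P_i(x)\Leftrightarrow\exists^{=k_i}y\,R_i(x,y))$, with the $P_i$ included in the cells, the same bound holds with exponent $2p(J_k+1)^m$.

*Proof.* The sum (4) has at most $(n+1)^p$ terms. The first claim follows from Lemma 1 and (2). The appendix verifies that all numbers have length $s^{O(1)}$.

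For the second claim, write the indicator of "not exactly $k_i$ witnesses" as 1 minus the indicator of "exactly $k_i$ witnesses". This replaces a cell $c$ by signed classes $(c,T)$, where $T\subseteq[m]$ contains every $i$ for which $P_i$ holds in $c$. An element of this class must have exactly $k_i$ witnesses for $i\in T$. For $i\notin T$, we substitute $X_i=1$ and use target 0. Equation (4) and Lemma 1 now give an exponent of at most

$$p\sum_{T\subseteq[m]}\big(J_k^{|T|}+1\big)\le2p(J_k+1)^m.\qquad∎$$

For a single quantifier in (1), the exponent is $p(\lfloor k/3\rfloor+2)$. The second form of the counting conjuncts is the one analyzed by Tóth and Kuželka (2024). We claim optimality only for the first form.

## 4 A Lower Bound with One Cell

From now on, all counting parameters are equal. Thus $\mathbf k=(k,\dots,k)$ and $K=(k+1)^m$.

### 4.1 Assemblies

We first express #3SAT as the problem of joining copies of prescribed pieces.

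**Definition 2 (Kit, assembly).** A *kit* is a set of *pieces*, each with three *ports*, together with a symmetric compatibility relation $\sim$ on ports. It must satisfy three conditions:

- Compatible ports belong to different pieces.
- Two pieces have at most one compatible pair of ports.
- Each piece has such a pair with at most six other pieces.

An *assembly* on $[N]$ assigns a piece to each element of $[N]$ and chooses a perfect matching of $[N]\times[3]$ in which matched positions carry compatible ports.

**Lemma 2.** From a 3-CNF formula $F$, one can compute in polynomial time an even number $N=\Theta(|F|)$ and a kit with at most $5N$ pieces that has exactly $N!\cdot\#F$ assemblies on $[N]$.

*Proof.* Assume that $F$ has $\nu\ge3$ variables. Give each clause a *scope* of exactly three distinct variables containing its own. Add tautological clauses so that each variable $v$ lies in $d_v\ge2$ scopes. Let $\nu'$ be the resulting number of clauses, and put $N=2\nu+6\nu'$.

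Introduce an unknown $y_0$, unknowns $y_{v,0},y_{v,1}$ for each variable $v$, and an unknown $y_{C,f}$ for each clause $C$ and each satisfying assignment $f$ to its scope. Consider the equations

$$y_{v,0}+y_{v,1}=y_0,\qquad\sum_{f:\,f(v)=i}y_{C,f}=y_{v,i}.$$

The first is imposed for every $v$. The second is imposed for every $C$, every $v$ in its scope and every $i\in\{0,1\}$. The solutions in nonnegative integers with $y_0=1$ are 0–1 vectors, and they correspond bijectively to the satisfying assignments of $F$.

Create one piece for each occurrence of an unknown in an equation. There are at most $3\nu+30\nu'\le5N$ pieces, and each unknown occurs at least three times. Arrange the occurrences of each unknown in a cycle, and make port 1 of each occurrence compatible with port 2 of the next. In each equation, make port 3 of every left-hand occurrence compatible with port 3 of the right-hand occurrence. A left-hand side has at most four terms, so this is a kit.

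In an assembly, ports 1 and 2 force all occurrences of an unknown to be used equally often. Port 3 forces these multiplicities to satisfy the equations. The equations imply $\sum_fy_{C,f}=y_0$ for each clause, so the number of elements is

$$y_0\Big(\nu+\sum_v(1+d_v)+3\nu'\Big)=y_0N.$$

Hence $y_0=1$. Conversely, each solution with $y_0=1$ selects $N$ distinct pieces, and these admit exactly one matching. They can be assigned to $[N]$ in $N!$ ways. ∎

### 4.2 Codes

Next, we represent ports by vectors of witness counts.

**Definition 3 (Code).** A *code* of size $Q$ for $(k,m)$ is a family of vectors $\alpha_{t,j}\in\{0,\dots,k\}^m$, with $t\in[Q]$ and *color* $j\in[3]$, that has the following property. The vectors indexed by a finite multiset sum to $\mathbf k$ if and only if that multiset is $\{(t,1),(t,2),(t,3)\}$ for some $t$.

The property forces the $3Q$ vectors to be nonzero and distinct. In particular, $3Q\le K$.

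We use two known constructions.

- **Behrend (1946).** There is a subset of $\{0,\dots,q-1\}$ of size $q^{1-o(1)}$ without a nontrivial three-term arithmetic progression. His construction runs in time $q^{O(1)}$.
- **Kleinberg et al. (2018) and Pebody (2018)**, in the integer form stated by Lovász and Sauermann (2019, Proposition 3.1). Fix $k\ge1$, and let $m_0\to\infty$ through multiples of 3. There are at least $J_k^{m_0-O(\sqrt{m_0})}$ triples $(\mathbf a_t,\mathbf b_t,\mathbf c_t)$ of vectors in $\{0,\dots,k\}^{m_0}$ such that $\mathbf a_t+\mathbf b_{t'}+\mathbf c_{t''}=(k,\dots,k)$ exactly when $t=t'=t''$.

**Lemma 3.** Codes of the following sizes can be computed in time $K^{O(1)}$.

(a) For fixed $k$ and fixed $1\le J<J_k$, size at least $J^m$ for all sufficiently large $m$.

(b) For fixed $m$ and fixed $\varepsilon>0$, size at least $k^{m-\varepsilon}$ for all sufficiently large $k$.

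*Proof.* (a) Fix $m_0$ for which the second construction gives more than $J^{m_0}$ triples. Form all concatenations of $\lfloor(m-3)/m_0\rfloor$ such triples. For large $m$, there are at least $J^m$ of them.

Divide the remaining coordinates into three nonempty sets, one per color. Give each vector the value $k$ on the set of its own color and 0 on the other two. A multiset with sum $\mathbf k$ must then contain exactly one vector of each color. Applying the defining property of the triples to each block shows that the three indices agree.

(b) Let $k\ge10^4$ and $q=\lfloor k/100\rfloor$, so that $100q\le k<101q$. Let $T$ be Behrend's set. For $\mathbf t\in T^m$, put

$$\alpha_{\mathbf t,1}=27q\,\mathbf1+\mathbf t,\qquad\alpha_{\mathbf t,2}=30q\,\mathbf1+\mathbf t,\qquad\alpha_{\mathbf t,3}=(k-57q)\,\mathbf1-2\mathbf t.$$

The entries of the three colors lie in $[27q,28q)$, $[30q,31q)$ and $(k-59q,k-57q]$, respectively. Consider the first coordinate of a sum.

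- At most two vectors give less than $k$, and at least four give more.
- Three vectors give less than $k$ if none has color 3, and more if at least two do.
- Colors $1,1,3$ give less than $k$, and colors $2,2,3$ give more.

A sum equal to $\mathbf k$ therefore uses each color once, with indices satisfying $\mathbf t+\mathbf t'=2\mathbf t''$. Since $T$ is progression-free, the indices coincide. The size of the code is $|T|^m=k^{m-o(1)}$. ∎

### 4.3 Deriving the Lower Bound

**Theorem 2.** Let $1\le J<J_1=3/2^{2/3}$. Consider normal sentences with one valid cell, with $k=1$, and with no predicates other than $R_1,\dots,R_m$.

Under #SH, their model counts cannot be computed in time $s^{O(J^m)}$. Under SH, this time does not even suffice to decide whether a model of the given size $n$ exists.

*Proof.* Apply Lemma 2 to a formula $F$. Fix $J'$ with $J<J'<J_1$, and let $m$ be least with $J'^m\ge5N$. For large $N$, Lemma 3 gives a code with a separate index for every piece. Each port $\pi$ thus receives a vector $\alpha_\pi\in\{0,1\}^m$.

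Write $\mathbf R(x,y)=\alpha$ for the conjunction of literals saying that the truth values of $R_1(x,y),\dots,R_m(x,y)$ form the vector $\alpha$. Let $\psi$ be

$$\mathbf R(x,x)=\mathbf0\ \wedge\Big(\mathbf R(x,y)=\mathbf R(y,x)=\mathbf0\ \vee\bigvee_{\pi\sim\pi'}\big(\mathbf R(x,y)=\alpha_\pi\wedge\mathbf R(y,x)=\alpha_{\pi'}\big)\Big).$$

There is one valid cell. The counting conjuncts say that $\sum_v\mathbf R(u,v)=\mathbf1$ for each element $u$. By Definition 3, the nonzero vectors at $u$ are exactly those of the three ports of one piece. Hence a model determines an assembly.

Conversely, Definition 2 ensures that an assembly never joins an element to itself and never joins two elements twice. Each assembly therefore comes from exactly one model. The model count on $[N]$ is $N!\cdot\#F$.

This instance has $s=N^{O(1)}$. Time $s^{O(J^m)}$ would be $2^{O(N^\theta\log N)}$ with $\theta=\log J/\log J'<1$, contradicting the respective hypothesis. ∎

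## 5 Extending the Lower Bound

For $k>1$, the same sentence does not work. A pair of elements supplies at most one witness to each count, whereas code vectors can have entries larger than 1.

We overcome this by simulating interactions that contain *inverses* of multi-affine polynomials. Work over a prime field $\mathbb F_\ell$ with $\ell>k+1$, in the ring

$$A=\mathbb F_\ell[\mathbf X]/(X_1^{k+1},\dots,X_m^{k+1}).$$

For $\mathbf a\in[k+1]^m$, define

$$D_{\mathbf a}=\prod_i(1-a_iX_i),\qquad\mu_{\mathbf a}=D_{\mathbf a}^{-1}=\prod_i\sum_{j=0}^ka_i^jX_i^j.$$

The $K$ elements $\mu_{\mathbf a}$ form a basis of $A$, because their coefficient matrix is a tensor power of a Vandermonde matrix.

Put $W(X)=\prod_{j=1}^{k+1}(1-jX)$ and $\mathbf W=\prod_iW(X_i)$. We claim that

$$[\mathbf X^{\mathbf k}]\,\mathbf W\mu_{\mathbf a}\mu_{\mathbf b}=\begin{cases}\kappa_{\mathbf a}\ne0&\text{if }\mathbf a=\mathbf b,\\0&\text{otherwise.}\end{cases}\tag{6}$$

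It suffices to check one coordinate. If $a\ne b$, then $W/((1-aX)(1-bX))$ is a polynomial of degree $k-1$. If $a=b$, its coefficient of $X^k$ is $\prod_{j\ne a}(a-j)\ne0$.

### 5.1 Linked Tables

In this section, a *query* asks for the model count of a normal sentence with parameters $\mathbf k$.

**Lemma 4.** Consider a multi-affine table over $\mathbb F_\ell$ with $p$ classes and all potentials equal to 1. Let $n=|\mathbf n|\ge2$ and $\ell>2n^3$. Then $Z(\mathbf n)$ can be computed in time $(pK\ell)^{O(1)}$ using queries with $p$ valid cells, domain size $n$, and $s=(pK\ell)^{O(1)}$.

*Proof.* Use $\lceil\log_2p\rceil$ unary predicates to encode a class, and forbid the unused values. Require the $R_i$ to be irreflexive. Add $\lceil\log_2\ell\rceil$ binary predicates, required to be symmetric and irreflexive, which encode an integer $S(x,y)\ge0$.

Represent each coefficient $[\mathbf X^\alpha\mathbf Y^\beta]r_{cd}$, for $\alpha,\beta\in\{0,1\}^m$, by an integer in $\{1,\dots,\ell\}$. Require $S(x,y)$ to be smaller than this integer whenever $x,y$ have classes $c,d$ and $\mathbf R(x,y)=\alpha$, $\mathbf R(y,x)=\beta$.

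The requirement holds automatically when $x=y$, since $S(x,x)=0$. Thus there are exactly $p$ valid cells. For distinct elements, the number of allowed values of $S$ is congruent to the coefficient. The model count is therefore congruent modulo $\ell$ to

$$\sum_{|\mathbf n'|=n}\binom n{\mathbf n'}Z(\mathbf n').$$

The sentence distinguishes $p^24^m\le p^2K^2$ cases and has $2^b\le4pK\ell$, which gives the bound on $s$.

To isolate $\mathbf n$, multiply $r_{cd}$ by $\eta^{e_{cd}}$, where

$$e_{cd}=(n-1)\,\mathbb 1_{c=d}+(n-n_c)+(n-n_d).$$

The term for $\mathbf n'$ is then multiplied by $\eta$ to the power

$$(n-1)\sum_c\Big(\binom{n'_c}2+(n-n_c)n'_c\Big)=\frac{n-1}2\sum_c(n'_c-n_c)^2+e_0,$$

where $e_0$ does not depend on $\mathbf n'$. The sum is a polynomial in $\eta$ of degree less than $2n^3$, so it can be interpolated over $\mathbb F_\ell$. Its coefficient of $\eta^{e_0}$ is $\binom n{\mathbf n}Z(\mathbf n)$, and the multinomial coefficient is invertible. ∎

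**Definition 4 (Linked table).** A table over $\mathbb F_\ell$ is *linked* if:

- every potential is a product $\prod_iU_{c,i}(X_i)$ of univariate polynomials with constant term 1;
- every $r_{cc}$ equals 1;
- every other interaction is either 1 or a *link* $1+\gamma\,\mu_{\mathbf a}(\mathbf X)\mu_{\mathbf b}(\mathbf Y)$, where $\gamma,\mathbf a,\mathbf b$ may depend on the pair of classes.

**Lemma 5.** Consider a linked table with $p'$ classes. Let $n=|\mathbf n|\ge2$ and $\ell>2(nK)^3$. Then $Z(\mathbf n)$ can be computed in time $(p'K\ell)^{O(1)}$ using queries with $p'+k+1$ valid cells, domain size $n+k+1$, and $s=(p'K\ell)^{O(1)}$.

*Proof.* First we clear the denominators. Replace a link between $c$ and $d$ by the multi-affine polynomial $D_{\mathbf a}(\mathbf X)D_{\mathbf b}(\mathbf Y)+\gamma$. This introduces a factor $D_{\mathbf a}^{n_d}$ at each element of class $c$, and a factor $D_{\mathbf b}^{n_c}$ at each element of class $d$. Cancel these by multiplying $U_c$ by $\mu_{\mathbf a}^{n_d}$ and $U_d$ by $\mu_{\mathbf b}^{n_c}$. After truncation, each potential is still a product of polynomials $U_{c,i}(X_i)$ with constant term 1 and degree at most $k$.

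Next we remove the potentials. Add $k+1$ helper classes with one element each. Any two helpers interact through $\prod_iX_iY_i$, so each helper receives exactly the monomial $\mathbf X^{\mathbf k}$. Class $c$ interacts with helper $j$ through $\prod_i(1-\beta_{c,i,j}X_i)$, where $\mathbf X$ belongs to the element of class $c$. The net effect of the helpers is the potential

$$\prod_i\prod_{j=1}^{k+1}(1-\beta_{c,i,j}X_i).$$

The polynomials $U_{c,i}$ need not split over $\mathbb F_\ell$, so we deform them to

$$U^\lambda_{c,i}=(1-\lambda)W+\lambda U_{c,i}.$$

With these potentials, $Z(\mathbf n)$ becomes a polynomial $Z^\lambda$ of degree at most $nm$ in $\lambda$. We need its value at $\lambda=1$.

The reversed polynomial $X^{k+1}U^\lambda_{c,i}(1/X)$ is monic, and at $\lambda=0$ it has the simple roots $1,\dots,k+1$. Hensel lifting gives, in polynomial time, polynomials $\beta_{c,i,j}(\lambda)$ of degree at most $nm$ such that

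$$U^\lambda_{c,i}\equiv\prod_j\big(1-\beta_{c,i,j}(\lambda)X\big)\pmod{\lambda^{nm+1}}.$$

Use these in the helper interactions and set all potentials to 1. The resulting value of (3) is a polynomial in $\lambda$ of degree at most $(nm)^2(k+1)<\ell$, and it is congruent to $Z^\lambda$ modulo $\lambda^{nm+1}$. Since $n+k+1\le nK$, Lemma 4 evaluates it at any point of $\mathbb F_\ell$. We interpolate it, truncate it to recover $Z^\lambda$, and substitute $\lambda=1$. ∎

### 5.2 The Encoding

Fix a kit and an even number $N$ from Lemma 2, and a code of size $Q$. The plan is to store up to $Q$ pieces in one class. Each port is a linear combination of the $\mu_{\mathbf a}$, but two classes can share only one link. We therefore route the terms of these combinations through additional elements, called relays.

**Groups.** Color the pieces greedily with seven colors so that pieces with compatible ports receive different colors. Cut each color class into *groups* of at most $Q$ pieces, obtaining $p_0\le5N/Q+7$ groups. Within each group, give the pieces distinct code indices. Every port $\pi$ then has a vector $\alpha_\pi$. Expand it in the basis of $A$:

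$$\mathbf X^{\alpha_\pi}=\sum_{\mathbf a}C_{\pi,\mathbf a}\,\mu_{\mathbf a}.\tag{7}$$

**Wires.** A *wire* is a pair $(c,\mathbf a)$ of a group and a vector in $[k+1]^m$. Define the symmetric function

$$B\big((c,\mathbf a),(d,\mathbf b)\big)=\sum_{\substack{\pi\text{ in }c,\ \pi'\text{ in }d\\\pi\sim\pi'}}C_{\pi,\mathbf a}C_{\pi',\mathbf b}.\tag{8}$$

Call two distinct wires *adjacent* if their groups are equal or contain compatible ports. Then $B$ vanishes on equal wires and on nonadjacent wires. The resulting graph has $p_0K$ vertices and maximum degree $\Delta\le K(6Q+1)\le3K^2$.

**Lemma 6.** In polynomial time, the wires can be distributed among $p_0+O(K^5)$ *hosts* so that:

1. each host has at most $K$ wires;
2. distinct wires at distance at most two have different hosts;
3. at most one edge joins any two hosts.

*Proof.* Place the wires one at a time. For the next wire, exclude the following hosts:

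- the full hosts, of which there are at most $p_0$;
- the hosts of wires within distance two, of which there are at most $\Delta^2$;
- every host already joined by an edge to the host of a placed neighbor, of which there are at most $\Delta\cdot K\Delta$.

With $p_0+(K+1)\Delta^2+1$ hosts, a choice always remains. Conditions 1 and 2 are preserved. By condition 2, the placed neighbors of the new wire have distinct hosts. Hence the new edges join distinct pairs of hosts, and by the last exclusion these pairs were unused. ∎

Give each wire $\omega$ a *slot* $\mathbf e(\omega)\in[k+1]^m$, with distinct slots inside each host.

**The table.** Each group is a *main class* with potential 1. Each host $h$ gives four *relay classes* $(h,\sigma,\tau)$ with $\sigma,\tau\in\{\pm1\}$, all with potential $\mathbf W$. The number of classes is

$$p'=O(N/Q+K^5).$$

For a parameter $z$ and all choices of signs, add two kinds of links.

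- **Inner links.** For a wire $\omega=(c,\mathbf a)$ with host $h$, link $c$ to $(h,\sigma,\tau)$ by
$$1+z\sigma\,\mu_{\mathbf a}(\mathbf X)\,\mu_{\mathbf e(\omega)}(\mathbf Y).$$
- **Outer links.** For adjacent wires $\omega,\omega'$ with hosts $h,h'$, link $(h,\sigma,\tau)$ to $(h',\sigma',\tau')$ by
$$1+z\tau\tau'\,\frac{B(\omega,\omega')}{\kappa_{\mathbf e(\omega)}\kappa_{\mathbf e(\omega')}}\,\mu_{\mathbf e(\omega)}(\mathbf X)\,\mu_{\mathbf e(\omega')}(\mathbf Y).$$

All other interactions equal 1. By Lemma 6, no class is linked to itself and no pair of classes receives two links. For every $z\in\mathbb F_\ell$, this is therefore a linked table.

Take $N$ labeled main elements and $3N$ labeled relays. Define

$$\Phi(z)=\sum\Big(\prod_{\text{relays }v}\frac{\sigma_v\tau_v}4\Big)Z(\mathbf n).\tag{9}$$

The sum ranges over all assignments of main classes to the main elements and relay classes to the relays, and $\mathbf n$ is the resulting vector of class sizes.

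**Lemma 7.** The coefficient of $z^{9N/2}$ in $\Phi(z)$ equals, in $\mathbb F_\ell$, $(3N)!$ times the number of assemblies on $[N]$.

*Proof.* Expand the product in (3) as a sum over graphs on the elements, where an edge means that the second term of a link was chosen. Fix the groups, the hosts and the graph. The available links do not depend on the signs.

Summing over the signs of a relay gives 1 if it has an odd number of inner edges and an odd number of outer edges, and gives 0 otherwise. Every surviving graph thus has at least $3N$ inner edges and at least $3N/2$ outer edges. It contributes to $z^{9N/2}$ precisely when every relay has one edge of each kind.

In such a graph, the inner edges attach each relay $v$ to a main element $u(v)$, and the outer edges form a perfect matching $\mathcal M$ of the relays. By (6), the coefficient extraction at $v$ gives zero unless both of its edges use the same slot, and hence the same wire $\omega_v$. In that case it gives $\kappa_{\mathbf e(\omega_v)}$, which cancels the corresponding denominator in the outer link. The required coefficient is therefore

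$$\sum\ \prod_{\{v,v'\}\in\mathcal M}B(\omega_v,\omega_{v'})\ \prod_u\Big([\mathbf X^{\mathbf k}]\prod_{v:\,u(v)=u}\mu_{\mathbf a_v}\Big).$$

Here we sum over the groups $c(u)$, the attachment map, the matching and the vectors $\mathbf a_v$, with $\omega_v=(c(u(v)),\mathbf a_v)$. No adjacency condition is needed, since $B$ vanishes whenever it fails.

Expand $B$ by (8) and sum over the $\mathbf a_v$ using (7). Each relay now carries a port $\pi_v$ from the group $c(u(v))$, and matched relays carry compatible ports. The factor at $u$ becomes 1 if

$$\sum_{v:\,u(v)=u}\alpha_{\pi_v}=\mathbf k,$$

and 0 otherwise. By Definition 3, this equation says that the relays at $u$ carry exactly the three ports of one piece. That piece determines $c(u)$.

Each nonzero term thus equals 1 and describes an assembly together with a bijection between the relays and $[N]\times[3]$. Every such pair occurs exactly once. ∎

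### 5.3 The General Lower Bound

We first state the reduction, which needs no hypothesis.

**Theorem 3.** Given a 3-CNF formula $F$ and a code of size $Q$ for $(k,m)$, let $N=\Theta(|F|)$ be as in Lemma 2. Then $\#F$ can be computed in time $(NK)^{O(p)}$ using queries with

$$p=O(N/Q+K^5)\text{ valid cells},\qquad n=4N+k+1,\qquad s=(NK)^{O(1)}.$$

All implied constants are absolute.

*Proof.* Let $\ell>2(4NK)^3$ be prime. Collecting equal size vectors expresses (9) as a linear combination of at most $(4N+1)^{p'}$ values $Z(\mathbf n)$. Each coefficient is a product of two multinomial coefficients, a sign and $4^{-3N}$. Lemma 5 therefore evaluates $\Phi$ at any point of $\mathbb F_\ell$, using queries with $p=p'+k+1$ cells.

The degree of $\Phi$ is at most $\binom{4N}2<\ell$, so we can interpolate it. By Lemmas 2 and 7, its coefficient of $z^{9N/2}$ is $(3N)!\,N!\cdot\#F$. Both factorials are invertible, so this gives $\#F$ modulo $\ell$.

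Repeat the computation for the first $N$ primes above $2(4NK)^3$, which have size $(NK)^{O(1)}$. Since $\#F\le2^N$, the Chinese remainder theorem recovers $\#F$. ∎

**Theorem 4.** Assume #SH, and consider normal sentences with $m$ quantifiers $\exists^{=k}$, given as part of the input.

(a) For any fixed $k\ge1$ and $1\le J<J_k$, their model counts cannot be computed in time $s^{O(pJ^m)}$.

(b) For any fixed $m\ge1$ and $0<\varepsilon<1$, their model counts cannot be computed in time $s^{O(pk^{m-\varepsilon})}$.

*Proof.* Let $G=J^m$ in case (a) and $G=k^{m-\varepsilon}$ in case (b), and suppose that an algorithm with running time $s^{O(pG)}$ exists.

Given a sufficiently large formula $F$, choose the parameter that is not fixed to be as large as possible subject to $K^6\le N$. Then $K=\Theta(N^{1/6})$. Apply Lemma 3 with a base strictly between $J$ and $J_k$ in case (a), and with $\varepsilon/2$ in case (b). It gives a code of size

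$$Q\ge GK^\delta$$

for some constant $\delta>0$.

Since $Q\le K$, we have $K^5\le N/Q$. The queries in Theorem 3 therefore have $p=O(N/Q)$ and $s=N^{O(1)}$. Answering them with the supposed algorithm computes $\#F$ in time

$$N^{O(pG)}=2^{O(N^{1-\delta/6}\log N)},$$

contradicting #SH. ∎

Theorem 1 gives time $s^{O(pJ_k^m)}$, which is $s^{O(pk^m)}$ for fixed $m$. Under #SH, the base $J_k$ in (a) and the power $m$ in (b) are thus exact.

Theorem 4 also limits encodings that remove counting quantifiers. Suppose that an encoding produces a universal two-variable sentence with cardinality constraints, together with its cell interactions and a polynomially bounded domain size, in time $s^{O(1)}$. If the output has $p^*$ cells and $a$ cardinality constraints, the standard summation and interpolation evaluate it in time $s^{O(p^*+a)}$. Under #SH, $p^*+a$ therefore cannot be $O(pJ^m)$ in case (a), or $O(pk^{m-\varepsilon})$ in case (b). This holds even if the encoding inspects and rewrites the entire sentence.

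The theorem does not exclude a bound of the form $f(p,k,m)\,s^{O(1)}n^{O(p)}$, in which the counting parameters move into a leading factor. It shows that, under #SH, this factor cannot be $2^{O(pJ^m)}$ in case (a), or $2^{O(pk^{m-\varepsilon})}$ in case (b).

## 6 Related Work

The closest results are the successive degree bounds of Kuželka (2021), Tóth and Kuželka (2024) and Sun et al. (2026). The methods of van Bremen and Kuželka (2021) and Zheng et al. (2026) lower the degree when the cell interactions have additional structure.

On the negative side, Beame et al. (2015) proved that the combined complexity of two-variable model counting is #P-complete. They also proved $\#\mathrm P_1$-hardness with three variables, and Kuang et al. (2025) did so with two variables and two linear orders. These results do not measure the cost of counting quantifiers for a given number of cells. We know of no earlier published lower bound that does.

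Several of our tools are borrowed. Writing degree-constrained graph counts through an exponential of a quadratic in power sums is classical; see Gessel (1990) and Chyzak and Mishna (2026). Gessel used it to show that, for fixed $k$, the numbers of $k$-regular graphs satisfy a linear recurrence with polynomial coefficients. That is an example of $k$ moving from the degree into the constant. The Gaussian representation in Lemma 1 is the Hubbard–Stratonovich transformation.

The split at one third of the total degree comes from the polynomial method of Croot et al. (2017) and Ellenberg and Gijswijt (2017). The constants $J_k$ appeared earlier in Strassen's (1991) work on truncated polynomial multiplication. Our codes are small modifications of the sum-free sets cited in Section 4.2. Lemma 6 is a bounded-capacity version of the greedy argument for harmonious colorings (Lee and Mitchem, 1987). The use of interpolation in counting reductions goes back to Valiant (1979).

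## 7 Conclusion

For normal sentences given as input, and assuming #SH, we have determined how far the dependence of the degree on counting quantifiers can be improved. For fixed $k$, the optimal growth rate per quantifier is the cap set constant $J_k$. For fixed $m$, the optimal power of $k$ is $m$.

Two questions are left open. For $k\ge2$, our hard sentences have a growing number of cells, and we do not know the optimal base when there is only one. For conjuncts $\forall x\,(P_i(x)\Leftrightarrow\exists^{=k}y\,R_i(x,y))$, our lower bounds apply by making every $P_i$ true, but Theorem 1 gives the larger base $J_k+1$.

## Appendix: Bit Complexity

Lemma 1 counts arithmetic operations, while the lower bounds concern ordinary running time. We check that all numbers in Theorem 1 have length $s^{O(1)}$.

The table entries have such length and a common denominator of such length. The truncated logarithms and exponentials involve products of polynomially many entries. The interpolation points can be chosen as integers of polynomial length. The entries of $L$ and $D$ are ratios of minors, and Step 4 uses matrix powers of order at most $n$. Each individual summand therefore has polynomial length.

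Now fix $\mathbf n$, $\delta$ and $\rho$. The moments in Step 4 are values, at integer points, of one polynomial in the grid coordinates and $\mathbf j$. Its coefficients have a common denominator of polynomial length, and so do the grid weights. There are at most $2^{s^{O(1)}}$ summands, so all partial sums have polynomial length. Finally, all terms of (4) have as a common denominator the $n^2$-th power of the product of the denominators of the weights.

## References

- P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
- T. van Bremen and O. Kuželka. Faster lifting for two-variable logic using cell graphs. *UAI*, 2021.
- F. Chyzak and M. Mishna. Differential equations satisfied by generating functions of 5-, 6-, and 7-regular labelled graphs: a reduction-based approach. *Combinatorial Theory* 6(1), 2026.
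- E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. of Math.* 185, 2017.
- J. Ellenberg and D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Ann. of Math.* 185, 2017.
- I. Gessel. Symmetric functions and P-recursiveness. *J. Combin. Theory Ser. A* 53, 1990.
- R. Kleinberg, W. Sawin and D. Speyer. The growth rate of tri-colored sum-free sets. *Discrete Analysis*, 2018.
- Q. Kuang, V. Kůla, O. Kuželka, Y. Wang and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
- M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
- O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *J. Artif. Intell. Res.* 70, 2021.
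- S.-M. Lee and J. Mitchem. An upper bound for the harmonious chromatic number of a graph. *J. Graph Theory* 11, 1987.
- L. M. Lovász and L. Sauermann. A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$. *Proc. London Math. Soc.* 119, 2019. arXiv:1804.08837.
- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- L. Pebody. Proof of a conjecture of Kleinberg–Sawin–Speyer. *Discrete Analysis*, 2018.
- V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. *J. Reine Angew. Math.* 413, 1991.
- S. Sun, A. Klipfel, O. Kuželka, Y. Wang and Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.
- J. Tóth and O. Kuželka. Complexity of weighted first-order model counting in the two-variable fragment with counting quantifiers: a bound to beat. arXiv:2404.12905, 2024.
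- L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.
- G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
- G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
- F. Zheng, Y. Wang, Y. Wang and O. Kuželka. Scaling exact lifted inference with boundary profile decompositions. arXiv:2612.16720, 2026.
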